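# The Value of Text in Sparse Networks: Minimax Exponents With and Without Topic Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preferential latent space model splits a text network into topic layers that share node positions, while each node has its own weight on each topic. We determine, up to logarithmic factors, how well the positions can be estimated with and without the topic labels when the layers have bounded or vanishing average degree. Let $D$ be the order of a node's degree summed over all layers. We assume a fixed latent dimension $d\ge3$, bounded parameters, overlapping preferences, and positions spread over the sphere with approximate central symmetry. We also assume that $D$ is at most a small power of both the number of nodes and the number of edges per layer. With the labels, the minimax mean Euclidean error is the oracle rate $D^{-1/2}$, although individual weights cannot be estimated. Without them it is $D^{-(d+2)/(2d+6)}$, so discarding the text costs a power of $D$. For $d=2$ and sufficiently many topics, no estimator that ignores the labels is uniformly consistent. The results are information-theoretic, and our estimators are not computationally efficient.

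## 1 Introduction

In email, collaboration and contract networks, every edge carries a document. Zhang et al. (2024) proposed to extract $K$ topics from these documents and to treat each topic as a network layer. In their preferential latent space model, node $i$ has a unit position $u_i\in\mathbb R^d$ common to all layers, and a weight $W_{ik}\ge0$ that measures its interest in topic $k$. Two ideas motivate the model: many sparse layers can be pooled to learn the positions, and an analysis that drops the text loses information.

The available theory establishes neither idea at the sparsity seen in practice. The Enron networks of Zhang et al. (2024) have 47 layers, with an average degree per layer of about 0.2 to 0.35. Their error bound needs a degree per layer of order at least $n^{2/3}$, where $n$ is the number of nodes. With bounded degrees, each of the $nK$ weights affects a bounded expected number of edges. The weights are then incidental parameters in the sense of Neyman and Scott (1948), and they multiply the parameter of interest.

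This paper answers both questions in an asymptotic regime of sparse layers. Suppose that $d\ge3$, that the parameters are bounded, that any two nodes share some interests, and that the positions approximately follow an unknown even density bounded above and below. Suppose also that the total degree $D$ grows, but no faster than a small power of $n$ and of the number of edges per layer. Then the minimax errors for the positions are as follows.

| Data | Lower bound | Upper bound |
|---|---|---|
| Edges with topic labels | $D^{-1/2}$ | $D^{-1/2}(\log D)^{(d+1)/2}$ |
| Edges without topic labels | $D^{-\frac{d+2}{2d+6}}$ | $(\log D/D)^{\frac{d+2}{2d+6}}$ |

The weights need not be random, smooth or low-rank, and they may depend on the positions.

Both rows start from one observation. Whatever its weights, node $i$ links above its baseline rate to one hemisphere and below it to the other. Its position is therefore encoded in the equator $u_i^\perp$. We prove that these equators determine all positions with a linear error bound. With labels, each layer is nearly of low rank, and the equators can be located at almost no extra cost. Without labels the low rank is lost. What remains is positive semidefiniteness, which produces the exponent $(d+2)/(2d+6)$.

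Latent space models go back to Hoff et al. (2002), and Ma et al. (2020) analyzed the inner-product version. Zhang et al. (2020) and MacDonald et al. (2022) developed multilayer versions. He et al. (2025), Tian et al. (2024) and Xie and Huang (2026) obtained oracle rates for shared positions. In these three papers the node-by-layer nuisance terms are additive on the link scale, and the degree in each layer grows. Multiplicative node-by-layer effects appear in the block model of Agterberg et al. (2025) and the mixed membership model of Park and Arroyo (2026), whose methods first embed each layer separately. Layer aggregation has been studied for block models by Taylor et al. (2016) and Lei and Lin (2023). There, summing can destroy the signal by cancellation between layers. No cancellation is possible in the present model, so the loss we find has a different cause. We know of no earlier minimax rate for the aggregated preferential model.

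Our proofs use several known ideas. Locating a direction through a sign change, with a kernel placed at that change, follows Manski (1975) and Horowitz (1992). Qualitative identification rests on the theorem of Uhlhorn (1963). The upper bound without labels uses the entropy argument of Yang and Barron (1999) and the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012).

Section 2 gives the model and its stable identifiability. Section 3 describes the estimators, Section 4 states the rates, and Section 5 discusses limitations. All proofs are in the supplement that follows.

## 2 Preferential Latent Space Model

Write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^d$, and $\circ$ for the entrywise product. A *kernel* is a function $F(\omega,\omega')$ of two independent draws from a probability space. Its $L^p$ norm is $\|F\|_p$, and its cut norm is
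$$\|F\|_\square=\sup_{|f|,|g|\le1}\big|\mathrm E\,F(\omega,\omega')f(\omega)g(\omega')\big|.$$
The operator norm and Schatten norms of its integral operator are $\|F\|_{op}$ and $\|F\|_{S_p}$. An $n\times n$ matrix is viewed as a kernel on $[n]$ with the uniform law. For a function $\kappa$ on $\mathbb R$ put $\kappa_h(s)=h^{-1}\kappa(s/h)$, and let $\chi(s)=(1-|s|)_+$. We fix $d$ and a bound $M\ge2$. Positive constants $c,C,D_0$ depend only on these two numbers.

The data are symmetric binary matrices $Y^{(1)},\dots,Y^{(K)}$ with independent entries for $i\le j$, and
$$\operatorname{logit}\,\mathrm P(Y^{(k)}_{ij}=1)=\log\rho+\alpha_i+\alpha_j+W_{ik}W_{jk}\,u_i^\top u_j. \tag{1}$$
This is the model of Zhang et al. (2024) with one multivariate edge per pair and baseline effects $\alpha_i+\frac12\log\rho$. The known scale $\rho$ sets the sparsity. A node has degree of order $n\rho$ in one layer and of order
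$$D=nK\rho$$
in total. Discarding the text means observing only $A=\sum_kY^{(k)}$.

Call a law on $\mathbb S$ *regular* if its density with respect to the uniform law is even and takes values in $[1/M,M]$. The parameter space $\Theta$ consists of all $\vartheta=(\alpha,W,U)$, with $u_i\in\mathbb S$, such that

1. $|\alpha_i|\le M$ and $0\le W_{ik}\le M$;
2. $K^{-1}\sum_kW_{ik}W_{jk}\ge1/M$ for all $i,j$;
3. the empirical law of $u_1,\dots,u_n$ is within 1-Wasserstein distance $\tau=n^{-1/(d+2)}$ of a regular law.

Condition 2 allows many zero weights. Condition 3 holds with probability tending to one for an independent sample from a regular law. Some centering condition is unavoidable: if $W_{ik}$ does not depend on $k$, a common translation of the vectors $W_{ik}u_i$ can be absorbed into $\alpha$. Evenness serves this purpose, and it is stronger than the usual condition of zero mean.

Errors are measured by
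$$\ell(U,V)=\min_{R^\top R=I_d}\frac1n\sum_i|u_i-Rv_i|.$$
Define
$$P^{(k)}_{ij}=\exp(\alpha_i+\alpha_j+W_{ik}W_{jk}u_i^\top u_j),\qquad P=K^{-1}\sum_kP^{(k)}.$$
Then $\mathrm EY^{(k)}_{ij}=\rho\{P^{(k)}_{ij}+O(\rho)\}$. The next result shows that $P$ alone determines $U$, and does so stably.

**Proposition 1 (Stable identifiability).** *Let $d\ge3$ and $0<h\le1$. For any $\vartheta,\vartheta^*\in\Theta$,*
$$\ell(U,U^*)\le C\left\{\|P-P^*\|_\square+\|\chi_h(UU^\top)\circ(P-P^*)\|_\square+h+\tau/h^2\right\},$$
*where $\chi_h$ acts entrywise. The bound remains true if each parameter has its own finite set of layers, with any probability weights replacing $1/K$ in $P$ and in condition 2.*

## 3 Estimation

With topic labels, we fit the model to block averages of each layer, simultaneously over all coarse partitions of the nodes. Let $N_0=\lceil D^{3d-2}\rceil$. For a partition $\Pi$ of $[n]$, let $\Pi F$ be the matrix obtained by averaging $F$ over each product of two parts.

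**Algorithm 1 (Minimum block distance).**

1. For each layer $k$ and each partition $\Pi$ with at most $N_0$ parts, form the entrywise minimum $\hat P^{(k)}_\Pi=\min\{\Pi Y^{(k)}/\rho,\ e^{2M+M^2}\}$.
2. Minimize over $\vartheta\in\Theta$ the criterion
$$\mathcal C(\vartheta)^2=\max_\Pi\frac1K\sum_k\big\|\hat P^{(k)}_\Pi-\Pi P^{(k)}(\vartheta)\big\|_2^2 .$$
3. Output the positions $\hat U$ of a minimizer.

A minimizer exists because $\Theta$ is compact. Choosing a partition costs entropy $n\log N_0$ once, and each layer adds only $N_0^2$ degrees of freedom. The $nK$ weights therefore never enter the stochastic error.

Without labels, our upper bound comes from the minimax theorem. For each prior on $\Theta$, we reveal a random part of the binary network $1(A_{ij}\ge1)$ and output a draw from the posterior. Section S4 specifies the revealed part and bounds the risk uniformly over priors.

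## 4 Theoretical Results

Define the minimax risks, over possibly randomized estimators, by
$$\mathcal R_{\rm text}=\inf_{\hat U(Y)}\sup_{\Theta}\mathrm E\,\ell(\hat U,U),\qquad \mathcal R_{\rm agg}=\inf_{\hat U(A)}\sup_{\Theta}\mathrm E\,\ell(\hat U,U).$$

**Assumption 1.** $D\ge D_0$ for a sufficiently large constant $D_0$, and $n\ge D^{6d}$.

This says that the aggregated network is sparse. The degree $D$ may grow arbitrarily slowly.

**Assumption 2.** $n^2\rho\ge D^{6d}$.

This concerns the number of edges in a whole layer. Almost all nodes may be isolated in any given layer.

**Assumption 3.** $n\rho\le M$.

This says that each layer has bounded or vanishing average degree.

**Theorem 1 (With text).** *Let $d\ge3$. Under Assumptions 1 and 2, the output $\hat U$ of Algorithm 1 satisfies*
$$cD^{-1/2}\le\mathcal R_{\rm text}\le\sup_\Theta\mathrm E\,\ell(\hat U,U)\le CD^{-1/2}(\log D)^{(d+1)/2}.$$
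*The lower bound holds even if $\alpha$ and $W$ are known.*

Thus the unknown weights cost at most a logarithmic factor.

**Theorem 2 (Without text).** *Let $d\ge3$. Under Assumptions 1 and 3,*
$$cD^{-\frac{d+2}{2d+6}}\le\mathcal R_{\rm agg}\le C\Big(\frac{\log D}{D}\Big)^{\frac{d+2}{2d+6}}.$$
*The lower bound holds even if $\alpha=0$ is known and $W$ is binary. The upper bound uses only the indicators $1(A_{ij}\ge1)$ and does not need Assumption 3.*

The exponent has a simple explanation. Move a node by $\epsilon$. A change in its preferences can hide the move outside a band of width $h$ around its equator. The band carries information of order $D\epsilon^2h$. When many nodes hide their moves in this way, their preference changes interact, and the interaction carries information of order $D\epsilon^4h^{-(d+1)}$ per node. Both quantities are of order one at $h=D^{-1/(d+3)}$ and $\epsilon=h^{(d+2)/2}$. The lower bound constructs such preferences, and the upper bound shows that no other construction hides substantially more.

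**Corollary 1.** *Let $d\ge3$ and $D\to\infty$. Under Assumptions 1–3,*
$$\mathcal R_{\rm agg}/\mathcal R_{\rm text}=D^{1/(2d+6)+o(1)}.$$

For example, the assumptions hold for large $n$ if $n\rho=n^{-a}$ and $K\asymp n^{a+b}$, with $0\le a<1$ and $0<b<(1-a)/(6d)$. For $d=3$ the two exponents are $1/2$ and $5/12$.

Theorem 2 cannot be extended to the plane.

**Proposition 2.** *Let $d=2$, $1\le D\le n$ and $K\ge nD$. Then $\mathcal R_{\rm agg}\ge c$ for all sufficiently large $n$.*

## 5 Discussion

Under our assumptions, sparse topic layers can be pooled at nearly the oracle rate, and the topic labels improve the exponent of the minimax risk. The improvement concerns the positions, which are common to all topics.

The results have limits. The power $6d$ is not optimized, and a network as small as Enron does not satisfy it. The comparison is between worst-case risks, and the upper bounds are for the mean distance rather than the mean squared distance. We have not removed the logarithmic gaps or the symmetry condition, nor found polynomial-time estimators with these rates. The rate with labels for $d=2$ and sparse layers is also left open.

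## Supplement: Proofs

Auxiliary notation is local to each proof. We take $d\ge3$ except in Section S6.

### S1 Kernels near the equator

Let $\omega,\omega'$ be independent draws from a probability space $\Omega$. A prime on a random variable denotes evaluation at $\omega'$, and $\mathrm E'$ integrates over $\omega'$. Let $u:\Omega\to\mathbb S$ have a regular law, and put $x=u^\top u'$.

Let $\varpi(s)\propto(1-s^2)^{(d-3)/2}$ be the density of a coordinate of a uniform point of $\mathbb S$. Let $Q_l$ be the Gegenbauer polynomial with $Q_l(1)=1$. By the Funk–Hecke formula, the operator $T_f$ with kernel $f(p^\top p')$ on $L^2(\mathbb S)$ has eigenvalue $\hat f_l=\int fQ_l\varpi$ on the harmonics of degree $l$. These have dimension $N_l\asymp(1+l)^{d-2}$. Also $|Q_l|\le1$ and $\int Q_l^2\varpi=1/N_l$. The interior estimate and the derivative formula for Jacobi polynomials (Szegő, 1975, Theorem 8.21.8 and (4.21.7)) give
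$$|(Q_l\varpi)^{(j)}(s)|\le C_j(1+l)^{j-(d-2)/2},\qquad |s|\le1/2,\quad j\ge0. \tag{2}$$
On $L^2(\Omega)$ the kernel $f(x)$ defines the operator $VT_fV^*$, where $V\phi=\phi\circ u$ and $\|V\|^2\le M$. Its Schatten norms are therefore at most $M$ times those of $T_f$. Write $\mathcal K_h$ for the operator with kernel $\chi_h(x)$.

**Lemma S1.** *(a) Let $0<h\le s\le1/2$. Then $\mathcal K_h$ has norm at most $C$ on $L^1$ and on $L^\infty$, the kernel of $\mathcal K_h^5$ is at most $C$, and $\|\mathcal K_h-\mathcal K_s\|_{op}\le C\sqrt s$.*

*(b) For each $\gamma>0$ there is a bounded, even, compactly supported $\kappa$ with $\int\kappa=1$ and $\int\kappa_-\le\gamma$, such that $\|x\kappa_h(x)\|_{S_4}\le C_\gamma h^{(d+1)/4}$ for small $h$.*

*Proof.* (a) We have $\mathrm E'\chi_h(x)\le C$. By (2), the kernel of $\mathcal K_h^5$ is at most $C\sum_lN_l(1+l)^{-5(d-2)/2}<\infty$. Also by (2), for $|r|\le s$,
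$$|(Q_l\varpi)(r)-(Q_l\varpi)(0)|\le C(1+l)^{-1/2}\min\{1,(1+l)s\}\le C\sqrt s,$$
which proves the last claim.

(b) Set $\kappa=\sum_{j=0}^dc_j\chi_{B^j}$, where
$$\sum_jc_jz^j=\prod_{r=1}^d\frac{1-zB^{-r}}{1-B^{-r}}.$$
Then $\int\kappa=1$, the moments of orders $1,\dots,d$ vanish, and $\int\kappa_-\to0$ as $B\to\infty$. Let $f(s)=s\kappa_h(s)$. If $1+l\ge1/h$, then (2) gives $|\hat f_l|\le Ch(1+l)^{-(d-2)/2}\le Ch^{d/2}$. Otherwise, subtract the Taylor polynomial of $Q_l\varpi$ of degree $d-1$ to get $|\hat f_l|\le Ch^{d+1}(1+l)^{d/2+1}\le Ch^{d/2}$. Hence
$$\|f(x)\|_{S_4}^4\le\|f(x)\|_{op}^2\,\|f(x)\|_2^2\le Ch^{d+1}.\qquad∎$$

The next lemma locates one node when the others are held fixed.

**Lemma S2.** *Given $0<c_0<C_0$, there is $\gamma>0$ with the following property. Let $\kappa$ be bounded, even and compactly supported, with $\int\kappa=1$ and $\int\kappa_-\le\gamma$. Fix $u,v\in\mathbb S$ and $t\in\mathbb R$. Let $u'$ have a regular law, and put $x=u^\top u'$ and $\bar y=v^\top u'$. Let $S_1,S_2\in[c_0,C_0]$ and $S_3\in[0,C_0]$ be any functions of $\omega'$. Then, for $h\le h_0$,*
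$$|u-v|+|t|\le C\big|\mathrm E'[\kappa_h(x)\{t+S_1(x-\bar y)\}(1,u')]\big|+C\big|\mathrm E'[x(t+S_2x-S_3\bar y)]\big|.$$
*Here $h_0$ and $C$ may also depend on $c_0,C_0,\kappa$.*

*Proof.* Denote the two norms on the right by $r_1,r_2$. Let $e=u-v$, and let $e^\perp=|e^\perp|f$ be its component orthogonal to $u$, where $f\perp u$ is a unit vector. Then $x-\bar y=|e^\perp|f^\top u'+(e^\top u)x$.

Evenness gives $\mathrm E'[\kappa_h(x)u']=0$ and $\mathrm E'x=0$. Both $\mathrm E'\kappa_h(x)$ and $\mathrm E'[\kappa_h(x)S_1(f^\top u')^2]$ are at least $c-C\gamma$, which is positive for small $\gamma$. Taking the component along $f$ in $r_1$ gives $|e^\perp|\le C(r_1+h|e|)$.

If $u^\top v\ge0$, then $|e|\le\sqrt2|e^\perp|$. Otherwise, the identity $\bar y=(u^\top v)x-|e^\perp|f^\top u'$ gives $r_2\ge c-C|e^\perp|$, so $|e|\le2\le C(r_2+|e^\perp|)$. In both cases $|e|\le C(r_1+r_2)$ for small $h$. The first coordinate in $r_1$ now gives $|t|\le C(r_1+|e|)$. ∎

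**Lemma S3.** *For $h\le h_0$, every scalar $t\in L^2(\Omega)$ and every $\mathbb R^d$-valued $e\in L^2(\Omega)$ with $e^\top u=0$ satisfy*
$$\mathrm E[\chi_h(x)(t+t')^2]\ge c\|t\|_2^2,\qquad \mathrm E[\chi_h(x)(e^\top u'+u^\top e')^2]\ge c\min_{\Gamma=-\Gamma^\top}\|e-\Gamma u\|_2^2 .$$

*Proof.* Reweighting $\Omega$ changes both sides by bounded factors, so assume that $u$ is uniform. Subtracting $\Gamma u$ from $e$ leaves $e^\top u'+u^\top e'$ unchanged. We may therefore take $e$ orthogonal in $L^2$ to all these fields.

Let $\mathcal F_s$ take the conditional expectation given $u$ and then average over $\{p:p^\top u=s\}$. Its nonzero eigenvalues are among the $Q_l(s)$. By (2), $\mathcal F_0$ is compact and $\|\mathcal F_s-\mathcal F_0\|_{op}\to0$ as $s\to0$. The two expectations are the integrals against $\chi_h(s)\varpi(s)$ of
$$2\|t\|_2^2+2\langle t,\mathcal F_st\rangle,\qquad \frac{2(1-s^2)}{d-1}\|e\|_2^2+2\sum_{a,b}\langle e_au_b,\mathcal F_s(u_ae_b)\rangle ,$$
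where $a,b$ index coordinates. It suffices to bound these forms from below at $s=0$.

We have $Q_l(0)=0$ for odd $l$, and
$$Q_{2j}(0)=(-1)^j\prod_{i=1}^j\frac{2i-1}{d+2i-3}.$$
Since $d\ge3$, the least eigenvalue is $-1/(d-1)>-1$, and it occurs only in degree 2. This settles the first form.

With $B=eu^\top+ue^\top$, the second form at $s=0$ equals $\|B\|_2^2/(d-1)+\langle B,\mathcal F_0B\rangle$. It is nonnegative, and it vanishes only if the entries of $B$ are harmonics of degree 2 in $u$. In that case, for each $z\ne0$, the quadratic form $z^\top Bz=2(z^\top e)(z^\top u)$ in $u$ vanishes on $z^\perp$, so it is divisible by $z^\top u$. Hence $e=\Gamma u$ for some matrix $\Gamma$, which is skew because $e^\top u=0$. So $e=0$.

On functions of $u$, the form is $2/(d-1)$ times the identity plus a compact operator, so strict positivity implies coercivity. On their orthogonal complement it equals $2\|e\|_2^2/(d-1)$. The constant therefore does not depend on $\Omega$. ∎

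### S2 Proof of Proposition 1

Let $\Omega$ carry a uniform index $i\in[n]$ and points $u,v$ with regular laws, such that $\mathrm E|u-u_i|\le\tau$ and $\mathrm E|v-u_i^*|\le\tau$. Define kernels $P,P^*$ on $\Omega$ from the baselines and weights of node $i$ and the positions $u,v$. Since $\chi_h$ is $h^{-2}$-Lipschitz, the quantities in the proposition change by $O(\tau/h^2)$.

Apply an orthogonal map to $v$ so that $\|u-v\|_1$ is minimal, and put
$$y=v^\top v',\quad e=u-v,\quad t=\alpha-\alpha^*,\quad z=|e|+|t|,\quad \epsilon=\|z\|_1,$$
$$\delta=\|P-P^*\|_\square+\|\chi_h(x)(P-P^*)\|_\square+h .$$
We show that $\epsilon\le C\delta$. As $\epsilon$ is bounded, we may assume that $\delta$, and hence $h$, is small.

Let $\Lambda=\int_0^1\exp\{\alpha^*+\alpha^{*\prime}+s(t+t')\}\,ds$. By conditions 1 and 2,
$$N:=(P-P^*)/\Lambda=t+t'+Sx-S^*y,\qquad c_0\le S,S^*\le C_0. \tag{3}$$
Each of $P$, $P^*$ and $1/\Lambda$ has the form $\sum_ja_jf_j(\omega)g_j(\omega')$ with $|f_j|,|g_j|\le1$ and $\sum_j|a_j|\le C$. For $P$ and $P^*$, use the exponential series. For $1/\Lambda$, use the Fourier series of a smooth periodic extension in its four bounded arguments. Multiplication by such a kernel increases cut norms by at most a factor $C$. Consequently
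$$\|N\|_\square+\|\chi_h(x)N\|_\square+\|N\|_2^2\le C\delta. \tag{4}$$

*Step 1: $\epsilon\to0$ uniformly as $\delta\to0$.* By evenness, $\operatorname{sgn}x-\operatorname{sgn}y$ has zero mean in each argument. Multiplying (3) by it and integrating removes $t+t'$, and gives $\mathrm E(xy)_-\le C\sqrt\delta$.

Take any sequence with $\delta\to0$. Pass to a subsequence along which the law of $(u,v)$ converges weakly. The limit has regular marginals, and any two points of its support satisfy
$$(u^\top u')(v^\top v')\ge0. \tag{5}$$
If $(u,v_1)$ and $(u,v_2)$ lie in the support, then $(v_1^\top v')(v_2^\top v')\ge0$ for almost every $v'$, so $v_1=v_2$. The same holds with the coordinates exchanged. The support is compact and projects onto $\mathbb S$ in both coordinates, so it is the graph of a homeomorphism $\phi$.

If exactly one factor in (5) vanished, a small move of the second point would violate (5). So $\phi$ preserves orthogonality in both directions, and hence maps antipodal pairs to antipodal pairs. Uhlhorn's theorem states that a bijection of the lines of $\mathbb R^d$, $d\ge3$, that preserves orthogonality in both directions is induced by an orthogonal map (Uhlhorn, 1963; see also Gehér, 2016). Thus $\phi(u)=\pm Ru$, with a constant sign by continuity. It follows that $\|e\|_1\to0$.

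For small fixed $s$, Lemma S3 and (3)–(4) give
$$c\|t\|_2^2\le\mathrm E[\chi_s(x)(t+t')^2]\le C\{s^2+(\delta+\|e\|_1)/s\}.$$
So $\|t\|_1\to0$ as well.

*Step 2: large errors have small total mass.* Let $\bar y=v^\top u'$, so that $|y-\bar y|\le|e'|$. Then $N=t+Sx-S^*\bar y+O(z')$. Where $|x|\le h$, we also have $N=t+S^*(x-\bar y)+O(h+z')$. Lemma S2 with $\kappa=\chi$, together with (4), yields
$$z\le r+C\mathcal K_hz+C\epsilon,\qquad r\ge0,\quad\|r\|_1\le C\delta .$$
Iterate this five times and use Lemma S1(a). We get $z\le r^*+C_1\epsilon$ with $r^*\ge0$ and $\|r^*\|_1\le C\delta$. Outside $G=\{z\le2C_1\epsilon\}$ we have $z\le2r^*$, so $\|z1_{G^c}\|_1\le C\delta$.

Set $\bar e=\{e-(e^\top u)u\}1_G$, $\bar t=t1_G$ and $\beta=\delta+\epsilon^2$. Since $e^\top u=|e|^2/2$,
$$|\bar e|+|\bar t|\le C\epsilon,\qquad \|e-\bar e\|_1+\|t-\bar t\|_1+\|e\|_2^2\le C\beta. \tag{6}$$

*Step 3: linearization.* Let $L=\bar e^\top u'+u^\top\bar e'$ and $T=\bar t+\bar t'$. We have $x-y=e^\top u'+u^\top e'-e^\top e'$. Hence (3) and (6) give
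$$\mathrm E[\chi_h(x)|N-T-S^*L|]\le C\beta.$$
Both $L$ and $T$ are sums of boundedly many products $f(\omega)g(\omega')$ of size $O(\epsilon)$. By (4),
$$|\mathrm E[\chi_h(x)(T+S^*L)L]|+|\mathrm E[\chi_h(x)(T+S^*L)T]|\le C\epsilon\beta. \tag{7}$$

By evenness, the cross term is $\mathrm E[\chi_h(x)TL]=2\mathrm E[\bar t\,u^\top\mathcal K_h\bar e]$. Take $s\in[h,1/2]$, and let $\Phi_s$ be the odd primitive of $\chi_s$. The laws of $u'$ and $v'$ are both even, so Taylor's formula and (6) give
$$0=\mathrm E'[\Phi_s(u^\top u')-\Phi_s(u^\top v')]=u^\top\mathcal K_s\bar e+O(\beta/s^2).$$
With Lemma S1(a), the cross term is at most $C(\sqrt s\,\epsilon^2+\epsilon\beta/s^2)$ in absolute value.

Put $I_1^2=\mathrm E[\chi_h(x)L^2]$ and $I_2^2=\mathrm E[\chi_h(x)T^2]$. The first term of (7) now bounds $I_1^2$, and the second gives $I_2^2\le CI_1I_2+C\epsilon\beta$. Therefore
$$I_1^2+I_2^2\le C(\sqrt s\,\epsilon^2+\epsilon\beta/s^2).$$

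*Step 4: conclusion.* Lemma S3 provides a skew matrix $\Gamma$ with $\|\bar e-\Gamma u\|_2+\|\bar t\|_2\le C(I_1+I_2)$. By (6), $\|\Gamma\|\le C\epsilon$. Minimality of $\|e\|_1$ gives
$$\|e\|_1\le\|\exp(-\Gamma)u-v\|_1\le\|\bar e-\Gamma u\|_1+C\beta .$$
Thus $\epsilon\le Cs^{1/4}\epsilon+Cs^{-1}\sqrt{\epsilon\beta}+C\beta$. Fix $s$ with $Cs^{1/4}\le1/2$. Then $\epsilon\le C(\delta+\epsilon^2)$, and Step 1 lets us absorb the term $\epsilon^2$. ∎

### S3 Upper bound in Theorem 1

Let $\vartheta$ be the true parameter. Consider a block with $b$ entries in one layer. Let $p$ be the block average of $\mathrm EY^{(k)}/\rho$, and let $\hat p$ be its truncated estimate. Truncation does not increase $|\hat p-p|$, and it makes this error bounded. Bernstein's inequality therefore gives $\mathrm P(|\hat p-p|>s)\le2e^{-cb\rho s^2}$ for all $s>0$. Hence $\mathrm E\exp\{cb\rho(\hat p-p)^2/2\}\le3$.

Distinct unordered blocks and distinct layers are independent, and there are at most $N_0^n$ partitions. The exponential moment bound for a maximum gives
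$$\mathrm E\,\mathcal C(\vartheta)^2\le C\,\frac{KN_0^2+n\log N_0}{Kn^2\rho}+C\rho^2\le C\,\frac{\log D}{D}, \tag{8}$$
where we used Assumptions 1 and 2 and $\rho\le D/n$. Put $\Delta^{(k)}=P^{(k)}(\vartheta)-P^{(k)}(\hat\vartheta)$. For every admissible $\Pi$, the definition of $\hat\vartheta$ gives $K^{-1}\sum_k\|\Pi\Delta^{(k)}\|_2\le2\mathcal C(\vartheta)$.

Take $h=1/D$. Assumption 1 gives $\tau\le D^{-3}$, so condition 3 implies
$$\max_i\frac1n\sum_j\chi_h(u_i^\top u_j)\le C. \tag{9}$$
Fix $f,g\in\{\pm1\}^n$, and round each $u_i$ to a point $\bar u_i$ of a $D^{-3}$-net of $\mathbb S$. The partition $\Pi$ by the value of $(\bar u_i,f_i,g_i)$ has at most $CD^{3d-3}\le N_0$ parts. The matrix $T_{ij}=f_i\chi_h(\bar u_i^\top\bar u_j)g_j$ is constant on its blocks, and it differs entrywise by at most $2/D$ from its unrounded version. By (9) and Schur's test, $\|T\|_{op}+\|T\|_1\le C$.

Expand $\exp\{(W_{ik}u_i)^\top(W_{jk}u_j)\}$ to degree $\lceil C\log D\rceil$. This shows that $\Delta^{(k)}$ is entrywise within $1/D$ of a matrix of rank at most $r=C(\log D)^d$. Block averaging does not increase rank, so
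$$|\langle T,\Delta^{(k)}\rangle|=|\langle T,\Pi\Delta^{(k)}\rangle|\le C\sqrt r\,\big(\|\Pi\Delta^{(k)}\|_2+1/D\big).$$
The same holds for $T=fg^\top$. Average over $k$ and maximize over $f,g$. Both cut norms in Proposition 1 are then at most $C\sqrt r\{\mathcal C(\vartheta)+1/D\}$, and (8) completes the proof. ∎

### S4 Upper bound in Theorem 2

The first lemma says that side information of low entropy hardly changes the posterior mean of $P$.

**Lemma S4.** *Under Assumption 1, let $\vartheta$ have a finitely supported prior on $\Theta$, and let $\xi$ be independent auxiliary randomness. There is a $\sigma$-field $\mathcal G\supseteq\sigma(\xi)$, observable from $\xi$, the indicators $1(A_{ij}\ge1)$ and further independent randomness, with the following property. If $Z_0,Z$ are functions of $(\vartheta,\xi)$ and $Z$ takes at most $e^H$ values, then*
$$\mathrm E\big\|\mathrm E[P\mid\mathcal G,Z_0,Z]-\mathrm E[P\mid\mathcal G,Z_0]\big\|_2^2\le C\Big(\frac{H}{nD}+\frac Dn\Big).$$

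*Proof.* For a pair $a=(i,j)$ with $i\le j$, put
$$p_a=\mathrm P(A_a\ge1\mid\vartheta)=(D/n)\{P_a+O(D/n)\}.$$
Give each pair an independent uniform mark in $[n]$. Query independent uniform pairs $a_1,a_2,\dots$. The $r$th query of $a$ returns 1 if $A_a\ge1$ and the mark of $a$ is $r$, and returns 0 otherwise. Let $O_t$ be the $t$th answer. Let $\mathcal G_t$ be generated by $\xi$ and the first $t$ queries and answers, and set $T=\lfloor n^3/4\rfloor$.

Call $a$ *open* at time $t$ if it has been queried $r<n$ times, always with answer 0. For $t<T$, its number of queries is binomial with mean at most $n/2$. By Chebyshev's inequality, $a$ fails to be open with probability at most $CD/n$. Given $\vartheta$ and $\mathcal G_t$, a query of an open pair returns 1 with probability
$$\frac{p_a}{n-rp_a}=\frac D{n^2}\{P_a+O(D/n)\}.$$

The Kullback–Leibler divergence between Bernoulli laws with means $p,q$ is at least $(p-q)^2/\{2\max(p,q)\}$. The conditional mutual information therefore satisfies
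$$I(Z;O_{t+1}\mid\mathcal G_t,Z_0,a_{t+1})\ge\frac{cD}{n^2}\Big\{\mathrm E\big\|\mathrm E[P\mid\mathcal G_t,Z_0,Z]-\mathrm E[P\mid\mathcal G_t,Z_0]\big\|_2^2-\frac{CD}n\Big\}.$$
By the chain rule, the left sides sum over $t<T$ to at most $H$. Let $\mathcal G$ consist of an independent uniform $t\in\{0,\dots,T-1\}$ together with $\mathcal G_t$. ∎

The second lemma uses positive semidefiniteness. Give $\mathbb R^{K_0}$ the inner product $\langle w,\tilde w\rangle=K_0^{-1}\sum_lw_l\tilde w_l$. Let $\Omega$ carry points $u,\tilde u\in\mathbb S$ and positive measures $\mu,\tilde\mu$ on $[0,M]^{K_0}$ with masses $\theta,\tilde\theta\in[e^{-M},e^M]$. With coordinatewise powers, define
$$m_r=\int w^r\,d\mu(w),\qquad \phi=\bigoplus_{r\ge0}\frac{m_r\otimes u^{\otimes r}}{\sqrt{r!}}.$$
Define $\tilde m_r$ and $\tilde\phi$ in the same way from $(\tilde\mu,\tilde u)$. Put $\psi=\phi-\tilde\phi$, $c_1=e^{-2M}/M$, and
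$$b=\mathrm E(c_1-\langle m_1,m_1'\rangle)_++\mathrm E(c_1-\langle\tilde m_1,m_1'\rangle)_+ .$$

**Lemma S5.** *If $u$ has a regular law, then for $h\le h_0$, uniformly in $K_0$,*
$$\mathrm E|u-\tilde u|+\mathrm E|\theta-\tilde\theta|\le C\Big\{h^{-1/2}\|\langle\psi,\phi'\rangle\|_2+h^{(d+1)/4}\|\langle\psi,\psi'\rangle\|_2^{1/2}+b/h\Big\}.$$

*Proof.* Let $e=u-\tilde u$, $t=\theta-\tilde\theta$ and $\bar y=\tilde u^\top u'$. Define
$$F(s)=\sum_{r\ge0}\frac{\langle m_r,m_r'\rangle s^r}{r!\,\theta'},$$
and define $\tilde F$ by replacing $m_r$ with $\tilde m_r$. The function $F$ is a positive mixture of exponentials, $F(0)=\theta$, and its derivative on $[-1,1]$ lies between $c\langle m_1,m_1'\rangle$ and $C$. The analogous facts hold for $\tilde F$. Thus $N:=\langle\psi,\phi'\rangle/\theta'=F(x)-\tilde F(\bar y)$ can be written as
$$N=t+S_2x-S_3\bar y=t+S_1(x-\bar y)+B,\qquad B=\sum_{r\ge1}\frac{x^r\langle m_r-\tilde m_r,m_r'\rangle}{r!\,\theta'},$$
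where the $S_j\in[0,C]$ are divided differences.

Raising $S_1,S_2$ to at least a small constant $c_0$ changes them by at most $Cb$ in $L^1$. Apply Lemma S2 with the function $\kappa$ of Lemma S1(b), and integrate over $\omega$. Since $\|\kappa_h(x)\|_2\le Ch^{-1/2}$,
$$\|e\|_1+\|t\|_1\le C\big\{h^{-1/2}\|N\|_2+\|\kappa_h(x)B\|_\square+b/h\big\}. \tag{10}$$

For $I\in[d]^r$, let $u_I$ be the corresponding coordinate of $u^{\otimes r}$, and let $\psi_I=(m_ru_I-\tilde m_r\tilde u_I)/\sqrt{r!}$ be the corresponding component of $\psi$. Then
$$m_r-\tilde m_r=\sqrt{r!}\sum_Iu_I\psi_I-\{1-(u^\top\tilde u)^r\}\tilde m_r. \tag{11}$$
For a Hilbert-valued random variable $a$, let $J_a$ be the map $z\mapsto\langle a,z\rangle\in L^2(\Omega)$. The operator $J_aJ_a^*$ has kernel $\langle a,a'\rangle$. Hence
$$\|J_{\psi_I}\|_{S_4}\le\|J_\psi\|_{S_4}=\|\langle\psi,\psi'\rangle\|_2^{1/2},\qquad \|J_{m_r}\|_{S_2}\le CM^r .$$

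Let $\mathcal T$ have kernel $x\kappa_h(x)$, and let $|f|,|g|\le1$ act by multiplication. Hölder's inequality for Schatten norms, with exponents $4,4,2$, gives
$$\big|\mathrm E[fg'\,x\kappa_h(x)\langle\psi_I,m_r'\rangle]\big|=\big|\operatorname{tr}(J_{\psi_I}^*f\mathcal TgJ_{m_r})\big|\le CM^rh^{(d+1)/4}\|J_\psi\|_{S_4}.$$
The last term of (11) has norm at most $CrM^r|e|$, and $\mathrm E'|x\kappa_h(x)|\le Ch$. Multiplication by $x$ increases cut norms by at most a factor $d$. Therefore
$$\|\kappa_h(x)B\|_\square\le C\sum_{r\ge1}\frac{d^r}{r!}\Big\{\sqrt{r!}\,(dM)^rh^{(d+1)/4}\|J_\psi\|_{S_4}+rM^{2r}h\|e\|_1\Big\}.$$
Both series converge. Substitute in (10) and absorb $Ch\|e\|_1$. ∎

We now prove the upper bound. The sample space is finite, the parameter and action spaces are compact, and the loss is continuous. By the minimax theorem, it suffices to bound the Bayes risk for every finitely supported prior. Fix one, and set
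$$\nu=D^{-2},\qquad\eta=(\log D/D)^{1/2}.$$

*Step 1: pinning a few nodes.* Draw $K_0=\lceil D^4\rceil$ independent uniform layers $k_1,\dots,k_{K_0}$. Let $\zeta_i$ be $(\alpha_i,u_i)$ rounded to a $\nu$-net of $[-M,M]\times\mathbb S$. Let $w_i$ be $(W_{ik_l})_{l\le K_0}$ with entries rounded to a $\nu$-net of $[0,M]$. Then $X_i=(\zeta_i,w_i)$ takes at most $\exp(CD^5)$ values. Let $F_{ij}=F(X_i,X_j)$ be the version of $P_{ij}$ computed from these rounded values and sampled layers. Then
$$\mathrm E(P_{ij}-F_{ij})^2\le C\nu^2,\qquad \mathrm E(1/M-\langle w_i,w_j\rangle)_+\le C\nu. \tag{12}$$

Let $s_0=\lceil D^9\rceil$. Draw $s$ uniformly from $\{0,\dots,s_0-1\}$, and draw independent uniform nodes $i_1,\dots,i_{s_0}$. Let $\xi$ collect all these draws, including the layers. Take $\mathcal G$ from Lemma S4, and put
$$Z_0=(X_{i_1},\dots,X_{i_s}),\qquad\mathcal H=\sigma(\mathcal G,Z_0).$$
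The variable $Z_0$ is used only in the analysis.

By the chain rule, the successive conditional informations that $X_{i_1},\dots,X_{i_{s_0}}$ carry about $X_j$ sum to at most $CD^5$. Averaging over $s$ gives
$$n^{-2}\sum_{i,j}I(X_i;X_j\mid\mathcal H)\le CD^5/s_0\le C\nu^2.$$
Let $\pi_i$ and $\pi_{ij}$ be the laws of $X_i$ and $(X_i,X_j)$ given $\mathcal H$. By Pinsker's inequality,
$$\mathrm E\,n^{-2}\sum_{i,j}\mathrm{TV}(\pi_{ij},\pi_i\otimes\pi_j)\le C\nu. \tag{13}$$

Write $\bar P=\mathrm E[P\mid\mathcal H]$. The variable $Z_0$ takes at most $\exp(CD^{14})$ values, and $(\zeta_i)_i$ takes at most $\exp(Cn\log D)$ values. Since $n\ge D^{18}$, two applications of Lemma S4 give
$$\mathrm E\|\bar P-\mathrm E[P\mid\mathcal G]\|_2^2\le CD^{-5},\qquad \mathrm E\big\|\mathrm E[P\mid\mathcal H,(\zeta_i)_i]-\bar P\big\|_2^2\le C\eta^2. \tag{14}$$

*Step 2: the posterior given $\mathcal H$ is concentrated.* For a law $\pi$ of $(X_i,X_j)$, put
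$$V(\pi)=\operatorname{Var}_\pi\mathrm E_\pi[F\mid\zeta_i,\zeta_j]=\operatorname{Var}_\pi F-\min_g\mathrm E_\pi\{F-g(\zeta_i,\zeta_j)\}^2 .$$
The minimum can be restricted to $|g|\le\sup|F|$, so $V$ is Lipschitz in total variation. By Jensen's inequality, (12) and (14), the mean of $n^{-2}\sum_{i,j}V(\pi_{ij})$ is at most $C\eta^2$. By (13), the quantity $\eta_{\mathcal H}^2=n^{-2}\sum_{i,j}V(\pi_i\otimes\pi_j)$ also has mean at most $C\eta^2$.

Condition on $\mathcal H$. Let $\Omega$ carry a uniform index $i$ and two independent draws $\zeta=(\alpha,u)$ and $\tilde\zeta=(\tilde\alpha,\tilde u)$ from the $\zeta$-marginal of $\pi_i$. Let $\mu$ be $e^\alpha$ times the conditional law of $w$ given $\zeta$ under $\pi_i$, and define $\tilde\mu$ likewise. In the notation of Lemma S5,
$$\langle\phi,\phi'\rangle=\mathrm E_{\pi_i\otimes\pi_{i'}}[F\mid\zeta,\zeta'].$$
The four kernels $\langle\phi,\phi'\rangle$, $\langle\tilde\phi,\phi'\rangle$, $\langle\phi,\tilde\phi'\rangle$ and $\langle\tilde\phi,\tilde\phi'\rangle$ are each at $L^2$ distance $\eta_{\mathcal H}$ from $\mathrm E_{\pi_i\otimes\pi_{i'}}F$. Hence
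$$\|\langle\psi,\phi'\rangle\|_2\le2\eta_{\mathcal H},\qquad\|\langle\psi,\psi'\rangle\|_2\le4\eta_{\mathcal H}.$$
Jensen's inequality, (12) and (13) give $\mathrm Eb\le C\nu$.

Regular laws form a convex set, so the law of $u$ on $\Omega$ is within Wasserstein distance $\tau+\nu\le2\nu$ of a regular law. Replace $u$ by a coupled point with that law, keeping $\mu,\tilde\mu,\tilde u$ unchanged. The two norms above change by at most $C\sqrt\nu\le C\eta$.

Apply Lemma S5 with $h=\eta^{2/(d+3)}$ and average over $\mathcal H$. If $\tilde\vartheta$ is a conditionally independent copy of $\vartheta$ given $\mathcal H$, we obtain
$$\mathrm E\,\frac1n\sum_i\big(|u_i-\tilde u_i|+|\alpha_i-\tilde\alpha_i|\big)\le C\Big(\frac{\eta}{\sqrt h}+h^{\frac{d+1}4}\sqrt\eta+\frac\nu h\Big)\le C\eta^{\frac{d+2}{d+3}}. \tag{15}$$

*Step 3: removing the pins.* Let $P^\circ$ be the average of $P(\alpha,\tilde W,U)$ over $\tilde W$ drawn from its law given $\mathcal H$, with the true $(\alpha,U)$ held fixed. This matrix comes from a parameter with weighted layers and positions $U$, as allowed in Proposition 1. Moreover,
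$$|P^\circ_{ij}-\bar P_{ij}|\le C(q_i+q_j),\qquad q_i=\mathrm E\big[|u_i-\tilde u_i|+|\alpha_i-\tilde\alpha_i|\ \big|\ \mathcal H,\vartheta\big].$$

As the estimator, take an independent draw $\vartheta^*$ from the posterior given $\mathcal G$. Define $Z_0^*,\bar P^*,P^{\circ*},q_i^*$ from $\vartheta^*$ by the same rules. They obey the same bounds, because $(\mathcal G,\vartheta^*)$ has the law of $(\mathcal G,\vartheta)$. Apply Proposition 1 to $P^\circ$ and $P^{\circ*}$ with $h=1/D$. Using (9) and $\chi_h\le D$,
$$\ell(U,U^*)\le C\Big\{\frac1n\sum_i(q_i+q_i^*)+D\|\bar P-\bar P^*\|_2+\frac1D\Big\}.$$
By (14) and (15), the expectation is at most $C\eta^{(d+2)/(d+3)}$. ∎

### S5 Lower bounds in Theorems 1 and 2

We first record two facts, valid for all $d\ge2$.

For an independent sample from a regular law, a partition into cells of diameter $r=n^{-1/(d+1)}$ bounds the expected Wasserstein error by $C\{r+(r^{1-d}/n)^{1/2}\}\le Cr$. By the bounded differences inequality, condition 3 fails with probability at most $Ce^{-c\sqrt n}$.

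Next let $D\le n$, and consider two parameters with matrices $P^\pm$. Each $A_{ij}$ is within total variation $CK\rho^2$ of the Poisson law with the same mean. The squared Hellinger distance between its two laws is therefore at most
$$C(D/n)\{(P^+_{ij}-P^-_{ij})^2+\rho\}. \tag{16}$$
Each Hellinger affinity is bounded below, since both laws give mass at least $c$ to zero. So whenever the sum of (16) over the affected pairs is bounded, the product of affinities is bounded below. Every test between the two parameters then has average error at least $c$.

*Step 1: an Assouad reduction.* Let $\omega_i=(p_i,b_i)$ be independent uniform orthonormal pairs in $\mathbb R^d$. Put $\sigma_i=1$ for $i\le n/2$, and let the other $\sigma_i$ be independent uniform signs. Set
$$\alpha=0,\qquad u_i=p_i\cos\epsilon+\sigma_ib_i\sin\epsilon .$$
The $u_i$ are independent and uniform. Row $i$ of $W$ will depend on $\sigma_i$, $\omega_i$ and auxiliary randomness, and will always satisfy conditions 1 and 2. We reveal everything except the random signs.

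Outside an event of probability $Ce^{-c\sqrt n}=o(\epsilon)$, condition 3 holds and $n^{-1}\sum_{i\le n/2}u_iu_i^\top\succeq I_d/(4d)$. Given an estimator $\hat U$, let $R$ attain $\ell=\ell(U,\hat U)$, and let $\check R$ minimize $\sum_{i\le n/2}|u_i-\check R\hat u_i|$. The triangle inequality gives $n^{-1}\sum_{i\le n/2}|(I-\check RR^\top)u_i|\le2\ell$, so $\|\check R-R\|\le C\ell$. The observable vectors $\check R\hat u_i$ thus have mean error at most $C\ell$, without further alignment.

For $i>n/2$, let $P^\pm$ correspond to $\sigma_i=\pm1$, with everything else fixed. Suppose that
$$\mathrm E(P^+_{ij}-P^-_{ij})^2\le C/D\qquad(j\ne i). \tag{17}$$
Then the sum of (16) over $j$ is bounded with probability at least $1/2$. Any estimate of $\sigma_i$ is then wrong with probability at least $c$, even given the other signs. The two candidate positions are $2\sin\epsilon$ apart, so the minimax risk is at least $c\epsilon$.

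For Theorem 1, take $W\equiv1$ and $\epsilon=D^{-1/2}$. Then $A$ is sufficient for $Y$, and (17) holds.

For Theorem 2, take an odd integer $L\asymp D^{1/(d+3)}$ and $\epsilon=L^{-(d+2)/2}$. It remains to construct binary weights that satisfy (17).

*Step 2: a polynomial that hides the move.* Write $x=p^\top p'$ and $g(s)=e^s-1$. The function
$$\Xi(s)=\frac{\sin(L\arcsin s)}{Ls}$$
is a polynomial of degree $L-1$, with $\Xi(0)=1$ and $|\Xi(s)|\le\min\{1,1/(L|s|)\}$ on $[-1,1]$. Let $J_L$ be the Taylor polynomial of degree $L$ of $se^s/(e^s-1)$. Its error on $[-1,1]$ is $O(2^{-L})$. Put $\varphi(s)=J_L(s)\{1-\Xi(s)\}/s$, a polynomial of degree less than $2L$.

Bernstein's inequality for polynomials gives $|\varphi(s)|\le C\min(L,1/|s|)$. Also $|\varphi(s)|\ge c/|s|$ for $|s|\ge2/L$. Since $e^s-g(s)\varphi(s)=e^s\Xi(s)+O(2^{-L})$,
$$\|e^x-g(x)\varphi(x)\|_2^2\le C/L,\qquad \|\varphi(x)\|_2^2\le CL. \tag{18}$$

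Define $H(\omega,p')=(b^\top p')\varphi(x)$. Its rank $r$ is at most $CL^{d-1}$, and $\Sigma^2:=\|H\|_2^2\asymp L$. Use (2) on $|s|\le1/2$ and the Cauchy–Schwarz inequality elsewhere to get $|\hat\varphi_l|\le C(1+l)^{-(d-2)/2}\log L$. The factor $b^\top p'$ increases Schatten norms by at most a factor $d$, so
$$\|H\|_{S_4}^4\le C\sum_{l\le2L}N_l\hat\varphi_l^4\le C(\log L)^5\le CL .$$

*Step 3: the preferences.* Take a singular value decomposition $H(\omega,p')=\sum_{a\le r}\lambda_af_a(\omega)g_a(p')$. With independent standard Gaussians $\xi_a$, define
$$Z(\omega)=\Sigma\sum_af_a(\omega)\xi_a,\qquad G(p)=\Sigma^{-1}\sum_a\lambda_ag_a(p)\xi_a .$$
The kernel $H$ is invariant under the orthogonal group, which acts transitively on each of its arguments. Both fields therefore have constant variance. We have
$$\mathrm EG^2=1,\qquad \mathrm EZ^2=\Sigma^2r\le CL^d,\qquad \mathrm E[Z(\omega)G(p')]=H(\omega,p').$$
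Their covariance kernels satisfy
$$\|C_Z\|_2^2=\Sigma^4r\le CL^{d+1},\qquad \|C_G\|_2^2=\Sigma^{-4}\|H\|_{S_4}^4\le C/L. \tag{19}$$

Set $W_{ik}=1$ in the first $\lceil K/2\rceil$ layers, which ensures condition 2. Let $\lambda$ be the fraction of remaining layers, so that $\lambda\in[1/3,1/2]$. Put $c_*=1-3\lambda/4$ and $\beta=4c_*\sqrt{\pi/2}/\lambda$. In each remaining layer take an independent copy $(Z_k,G_k)$. With independent uniform variables $V_{ik}$ on $[0,1]$, set
$$W_{ik}=1\Big\{V_{ik}\le\tfrac12+\tfrac14\operatorname{sgn}G_k(p_i)-\sigma_i\,[\beta\epsilon Z_k(\omega_i)]\Big\},$$
where $[\cdot]$ truncates to $[-1/4,1/4]$. Since $\epsilon Z$ has variance $O(L^{-2})$, truncation changes it by $O(e^{-cL^2})$ in $L^2$.

Consider two distinct nodes with marks $(\omega,\sigma)$ and $(\omega',\sigma')$. Put $\Delta=\sigma b^\top p'+\sigma'p^\top b'$. Gaussian regression gives $\mathrm E[Z(\omega)\operatorname{sgn}G(p')]=\sqrt{2/\pi}\,H(\omega,p')$. Given the marks, the mean of $K^{-1}\sum_kW_{ik}W_{jk}$ is therefore
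$$c_*\{1-\epsilon\Delta\varphi(x)\}+B+O(\epsilon^2|C_Z|+e^{-cL^2}),\qquad B=\frac{\lambda}{8\pi}\arcsin C_G .$$
Also $g(u_i^\top u_j)=g(x)+\epsilon\Delta e^x+O(\epsilon^2)$. For binary weights and $\alpha=0$,
$$P_{ij}=1+g(u_i^\top u_j)\,K^{-1}\sum_kW_{ik}W_{jk}. \tag{20}$$
The conditional mean of $P_{ij}$ thus equals $1+g(x)(c_*+B)$, which does not involve the signs, plus
$$c_*\epsilon\Delta\{e^x-g(x)\varphi(x)\}+O\big\{\epsilon|C_G|+\epsilon^2(1+|\varphi(x)|+|C_Z|)+e^{-cL^2}\big\}.$$
By (18) and (19), this remainder has mean square at most
$$C(\epsilon^2/L+\epsilon^4L^{d+1})\le CL^{-(d+3)}\le C/D.$$
The conditional variance of $P_{ij}$ is at most $C/K$, and Assumption 3 gives $K\ge D/M$. This proves (17), so $\mathcal R_{\rm agg}\ge c\epsilon\asymp D^{-(d+2)/(2d+6)}$. ∎

Corollary 1 follows by dividing the bounds in the two theorems.

### S6 Proof of Proposition 2

Fix a small constant $\epsilon>0$. Let $s_i$ be independent uniform angles, and let $u_i^\pm$ have angle $\phi_\pm(s_i)$, where $\phi_\pm(s)=s\pm\epsilon\sin4s$. Both position laws are regular. Neither $\phi_+-\phi_-$ nor $\phi_++\phi_-$ is constant. Hence, with probability tending to one, both configurations satisfy condition 3 and $\ell(U^+,U^-)\ge c$.

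The maps $\phi_\pm$ commute with a quarter turn. So the functions $x_\pm=\cos\{\phi_\pm(s)-\phi_\pm(s')\}$ have the same zeros, and these are simple. With $g(x)=e^x-1$, the ratio $g(x_+)/g(x_-)$ extends to a smooth positive function of $(s,s',\epsilon)$. It is symmetric in $(s,s')$ and equals 1 at $\epsilon=0$. The Fourier coefficients of its logarithm therefore have absolute sum $O(\epsilon)$.

Consider kernels $\sum_ja_jf_j(s)f_j(s')$ with $a_j\ge0$ and $|f_j|\le1$, and call $\sum_ja_j$ the mass. By polarization, the logarithm equals $B_--B_+$ for two such kernels of mass $O(\epsilon)$. Thus
$$g(x_+)e^{B_+}=g(x_-)e^{B_-}. \tag{21}$$
These kernels are closed under pointwise products, so $e^{B_\pm}-1$ is also such a kernel, of mass $O(\epsilon)$. With $\lambda,c_*$ as in Section S5, there are therefore symmetric random functions $f^\pm$ with values in $[-1,1]$ and
$$\mathrm E[f^\pm(s)f^\pm(s')]=4c_*(e^{B_\pm}-1)/\lambda .$$

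Take $\alpha=0$, and set $W^\pm_{ik}=1$ in the first $\lceil K/2\rceil$ layers. In each other layer draw a new copy of $f^\pm$. Given it, let the $W^\pm_{ik}$ be independent Bernoulli variables with means $\{1+f^\pm(s_i)\}/2$. For $i\ne j$, the mean of $K^{-1}\sum_kW^\pm_{ik}W^\pm_{jk}$ given the angles is $c_*e^{B_\pm}$.

By (20) and (21), $P^+_{ij}$ and $P^-_{ij}$ have the same mean given the angles. This is also true for $i=j$. Their conditional variances are $O(1/K)$. The sum of (16) over all pairs thus has expectation at most $C(nD+D^2)/K\le C$. Some realization gives two parameters in $\Theta$ with $\ell(U^+,U^-)\ge c$ for which this sum is bounded. Le Cam's two-point argument completes the proof. ∎
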